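# Iterating the constrained parametric bootstrap restores large sample coverage after a preliminary hypothesis test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a confidence interval for a scalar regression parameter, computed after a preliminary test, of fixed size, that a $q$-vector takes a specified value. Its large sample coverage probability depends on a local parameter that cannot be estimated consistently, so the parametric bootstrap is inconsistent. We prove that iteration overcomes this obstacle. Each bootstrap step resamples from the full model, fitted with the parameter of interest held at its trial value. After $k$ steps, the large sample coverage error is at most an explicit constant times $k^{-1/2}$, uniformly in the local parameter and the confidence level. For selection by AIC from a finite family of submodels that includes the full model, the root mean square error over the first $k$ steps is uniformly $O(k^{-1/2+\eta})$ for every $\eta>0$. The sample size tends to infinity before $k$ does. For regular models with concave log-likelihood, these rates hold uniformly on compact parameter sets. The proofs rest on a relative entropy and a quadratic form that a bootstrap step cannot increase.

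*Key words:* coverage probability, generalized linear models, iterated bootstrap, model selection, prepivoting, relative entropy

## 1. Introduction

A confidence interval that ignores a preceding choice of model can have coverage far below its nominal value (Kabaila & Leeb, 2006). For general regression models, Hjort & Claeskens (2003) gave an expression for its large sample coverage probability. Kabaila & Kuveke (2017) reduced this expression to a double or triple integral when the choice is made by testing a $q$-vector $\gamma$. In their case control example, a nominal 95% interval has minimum large sample coverage 0.3281.

A formula for the coverage suggests a repair: estimate the parameters in the formula and adjust the nominal level. This is what the parametric bootstrap does. Kabaila & Kuveke substitute estimates for the other parameters but deliberately not for $\gamma$, which enters through a local parameter $\lambda$ that has no consistent estimator. The difficulty is fundamental. The distribution of a post-model-selection estimator cannot be estimated uniformly consistently, by the bootstrap or otherwise (Leeb & Pötscher, 2006, 2008). Established remedies maximize a critical value over the local parameter (Andrews & Guggenberger, 2009; McCloskey, 2017), change the target of inference (Berk et al., 2013), or condition on the selection (reviewed by Neufeld, Perry & Witten, 2026).

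We show that the inconsistent substitution succeeds if it is repeated. We use the prepivoting of Beran (1987, 1988), resampling from the full model fitted under the trial value of the parameter of interest. After a preliminary test of fixed size, $k$ repetitions leave a large sample coverage error of at most $Ck^{-1/2}$, simultaneously for all $\lambda$ and all confidence levels (Theorem 1). This holds for every $q$ and however poor the initial coverage may be. The bound is two-sided, so the repair is not conservative in the limit.

For all-subsets AIC and backward elimination at fixed levels, we obtain nearly the same rate for the error averaged over the first $k$ repetitions (Theorem 2). Both theorems apply to any statistic in a normal shift problem that satisfies the relevant entropy condition. In Section 4 we pass from the large sample problem to the actual bootstrap in regular models with concave log-likelihood, such as logistic regression with bounded covariates.

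The classical theory of bootstrap iteration starts from a consistent bootstrap and shows that each step gains a power of the sample size (Beran, 1987, 1988; Hall & Martin, 1988). Resampling from the constrained fit is studied in that setting by Kabaila (1993) and Lee & Young (2005). Cavaliere et al. (2024) repair an inconsistent bootstrap by one prepivoting step, when the limit distribution of the bootstrap $p$-value is free of the inestimable parameter. That condition fails here. The closest work known to us is Davidson (2017), who proposed convergence of the iterated $p$-values to uniformity as a criterion of bootstrap validity and examined it numerically in a discrete model. Our theorems prove such convergence, with rates, in a problem where the initial error does not vanish with the sample size.

## 2. A recursion for the large sample coverage probability of the iterated bootstrap confidence set

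We adopt the framework of Kabaila & Kuveke (2017). There are $n$ independent responses, with log-likelihood $\ell_n(\phi)$ and information matrix $I(\phi)$. Here $\phi=(\theta,\gamma)$, where $\theta$ is a $p$-vector and $\gamma$ is a $q$-vector. The parameter of interest is $\varphi=a^T\theta$, where $a\ne0$.

The submodel indexed by $M\subseteq\{1,\dots,q\}$ fixes $\gamma_i$ at the specified value $\widetilde\gamma_i$ for each $i\in M$. A rule selects $\widehat M$ from a family of $N$ submodels that includes the full model $M=\emptyset$. Let $\widehat\varphi_M$ be the maximum likelihood estimate of $\varphi$ in model $M$. Let $\mathrm{se}_M$ be its standard error, computed from the information matrix at the fit of that model. With $\Phi$ the $N(0,1)$ cdf, define, for each trial value $x$ of $\varphi$,
$$
R_{n,0}(x)=2\Phi\big(|\widehat\varphi_{\widehat M}-x|/\mathrm{se}_{\widehat M}\big)-1 .
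$$
Let $\check\phi(x)$ maximize $\ell_n$ over the full model subject to $a^T\theta=x$. For $k\ge0$, put
$$
F_{n,k}(u,\phi)=P_\phi\big(R_{n,k}(a^T\theta)\le u\big),\qquad
R_{n,k+1}(x)=F_{n,k}\big(R_{n,k}(x),\check\phi(x)\big). \tag{1}
$$
The confidence set after $k$ steps is
$$
K_{n,k}=\{x:R_{n,k}(x)\le1-\alpha\},
$$
and its coverage probability is $F_{n,k}(1-\alpha,\phi)$. Thus $K_{n,0}$ is the naive post-model-selection interval, $K_{n,1}$ inverts a parametric bootstrap test and $K_{n,2}$ inverts a double bootstrap test. The selection is repeated in every resample. Bootstrap probabilities are taken to be free of simulation error.

We now describe the large sample version of (1), in which $\gamma-\widetilde\gamma$ is of order $n^{-1/2}$. It is justified in the proof of Theorem 4, and it is exact for normal linear regression with known variance. With superscripts denoting blocks of $I^{-1}(\theta,\widetilde\gamma)$, let $b$ and $\lambda$ be the limits of
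$$
(I^{\gamma\gamma})^{-1/2}I^{\gamma\theta}a\big/(a^TI^{\theta\theta}a)^{1/2}
\quad\text{and}\quad
(I^{\gamma\gamma})^{-1/2}(\gamma-\widetilde\gamma).
$$
The standardized full-model error $V$ and the standardized estimate $H$ of $\gamma-\widetilde\gamma$ satisfy
$$
\begin{bmatrix}V\\H\end{bmatrix}\sim N\left(\begin{bmatrix}0\\\lambda\end{bmatrix},\begin{bmatrix}1&b^T\\b&I_q\end{bmatrix}\right),
\qquad s=(1-\|b\|^2)^{1/2}>0. \tag{2}
$$
Model $M$ asserts that $\Pi_M\lambda=0$ for an orthogonal projection $\Pi_M$. Its standardized error is
$$
V_M=(V-b^T\Pi_MH)/s_M,\qquad s_M=(1-\|\Pi_Mb\|^2)^{1/2}\ge s .
$$
The selected model $\widehat M$ is a measurable function of $H$, and $R_0=2\Phi(|V_{\widehat M}|)-1$.

We consider two classes of selection rule, each with a constant $0<c<\infty$.

- A rule is **guarded** if it selects the full model whenever $\|H\|>c$. The preliminary test of $\gamma=\widetilde\gamma$ with size $\widetilde\alpha$ is guarded, with $c^2=\chi^2_{1-\widetilde\alpha,q}$.
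- A rule is **bounded** if $\|\Pi_{\widehat M}H\|\le c$ always. Guarded rules are bounded. So is AIC, with $c^2=2q$, and so is backward elimination at fixed test levels.

At the true value of $\varphi$, the constrained estimate of $\lambda$ is $H-bV$, which is independent of $V$. Put
$$
\Sigma=I_q-bb^T,\qquad W=\Sigma^{-1/2}(H-bV),\qquad \omega=\Sigma^{-1/2}\lambda .
$$
Then $W\sim N(\omega,I_q)$, and (1) becomes
$$
F_k(u,\omega)=P_\omega(R_k\le u),\qquad R_{k+1}=F_k(R_k,W). \tag{3}
$$
The large sample coverage probability after $k$ steps is $F_k(1-\alpha,\omega)$. For a preliminary test and $k=0$, this is the quantity computed by Kabaila & Kuveke. We measure the error over all confidence levels by
$$
\varepsilon_k(\omega)=\sup_{0<u<1}|F_k(u,\omega)-u| .
$$

Finally, note that
$$
V_M=s_MV-b^T\Pi_M\Sigma^{1/2}W/s_M . \tag{4}
$$
Hence every selection rule satisfies the following condition.

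**Condition S.** $W\sim N(\omega,I_q)$ with $\omega\in\mathbb R^q$. Given $W=w$, the random variable $R_0$ has a density $g_0(\cdot,w)$ on $[0,1]$ that does not depend on $\omega$.

## 3. The main results

We study (3) for any $R_0$ that satisfies Condition S. Its conditional departure from uniformity is measured by the relative entropy
$$
d_0(w)=\int_0^1g_0(u,w)\log g_0(u,w)\,du .
$$
The proofs are given in the appendix. The method has three components.

1. A bootstrap step divides the conditional density of $R_k$ by a Gaussian smoothing of itself. Splitting this smoothing into two halves shows that the integrated relative entropy falls at each step. The fall is at least twice a quadratic form that controls the coverage error.

2. At each confidence level, this quadratic form is itself non-increasing in $k$. A bound on the sum of the squared errors therefore gives a bound on the last error.

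3. If the integrated relative entropy is infinite, we integrate against a wide normal density instead. Polynomial extrapolation shows that, after giving up half of the fall, the remaining error is smaller than any negative power of the width.

Relative entropy is used in a similar way for iterative proportional fitting (Csiszár, 1975) and projection pursuit density estimation (Huber, 1985). The following is our main result.

**Theorem 1.** *Suppose that Condition S holds and that $\mathcal E=\int_{\mathbb R^q}d_0(w)\,dw$ is finite. Then, for every $k\ge0$,*
$$
\sup_{\omega\in\mathbb R^q}\varepsilon_k(\omega)\le\left\{\frac{\mathcal E}{2(2\pi)^{q/2}(k+1)}\right\}^{1/2}. \tag{5}
$$
*For every guarded rule, and in particular for the preliminary test,*
$$
\mathcal E\le\frac{\pi^{q/2}c^q}{s\,\Gamma(q/2+1)}\left\{1+\log\Big(1+\frac Ns\Big)+\frac{1+c^2}{2s^2}\right\}. \tag{6}
$$

This does not conflict with the results of Leeb & Pötscher (2006, 2008). The distribution of $V_{\widehat M}$ is never estimated consistently. The event $R_k\le1-\alpha$ compares $|V_{\widehat M}|$ with a critical value that depends on $W$ and remains random. Iteration adjusts that dependence until the errors cancel on average, for all $\omega$ at once.

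All-subsets AIC may delete one variable however large the other coefficients are. It is therefore not guarded when $q\ge2$, and $\mathcal E$ may be infinite. The next theorem covers this case.

**Theorem 2.** *Suppose that Condition S holds and that $d_0(w)\le B$ for all $w$. For each $\eta>0$ there is a constant $C$, depending only on $q$ and $\eta$, such that for every $k\ge1$,*
$$
\sup_{\omega\in\mathbb R^q}\ \sum_{j=0}^{k-1}\varepsilon_j(\omega)^2\le C(1+B)\,k^{2\eta}. \tag{7}
$$
*For every bounded rule we may take $B=\log(N/s)+(1+c)^2/(2s^2)$.*

Thus, at each $\omega$, only $O(k^{2\eta})$ of the first $k$ confidence sets can have coverage error above a given tolerance. If the number of steps is drawn uniformly from $\{0,\dots,k-1\}$, independently of the data, the coverage error is $O(k^{-1/2+\eta})$ uniformly in $\omega$ and $\alpha$.

Some condition on the conditional distribution of $R_0$ is needed. Let $q=1$ and let $R_0$ be a strictly increasing function of $|W|$. Then $R_1=\Phi(2|W|)-1/2$, which is again such a function. Hence $R_k=R_1\le1/2$ for all $k\ge1$, and the iteration stalls.

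The following theorem shows that no finite number of steps is exact at all levels, and that the confidence sets do not become arbitrarily long. Regard $R_k$ as a function $R_k(V,H)$. In units of the full-model standard error, the length of the large sample confidence set is the Lebesgue measure $L_k$ of $\{v:R_k(v,H)\le1-\alpha\}$.

**Theorem 3.** *Consider the preliminary test, with $0<\widetilde\alpha<1$ and $b\ne0$.*

*(a) For every $k$, $\sup_\omega\varepsilon_k(\omega)>0$.*

*(b) For every $\alpha\in(0,1)$, $\sup_k\sup_\lambda E_\lambda(L_k)<\infty$.*

## 4. The relation between the large sample and finite sample coverage probabilities

We return to the sets $K_{n,k}$ defined by (1), under the following regularity condition.

**Condition R.** The parameter space is $\mathbb R^{p+q}$ and $\ell_n$ is finite and concave. Whenever $\phi_n\to\phi$, the matrix $n^{-1}I(\phi_n)$ converges to a positive definite matrix $J(\phi)$. Moreover, under $\phi_n$, there are random vectors $S_n\Rightarrow N(0,J(\phi))$ such that, for each fixed $t$,
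$$
\ell_n(\phi_n+n^{-1/2}t)-\ell_n(\phi_n)=t^TS_n-\tfrac12t^TJ(\phi)t+o_p(1). \tag{8}
$$

Taylor's theorem and the Lindeberg theorem give Condition R for logistic and log-linear Poisson regression with bounded covariates, provided that $n^{-1}I(\phi)$ has a nonsingular limit for each $\phi$. If an estimate or standard error does not exist, it is assigned any measurable value consistent with the relevant constraints.

Let $\widehat M$ maximize $2\sup_{\text{model }M}\ell_n+c_M$, where the constants $c_M$ do not depend on $n$ and $c_\emptyset=0$. The choice $c_M=2|M|$ gives AIC. The family $\{\emptyset,\{1,\dots,q\}\}$, with $c_{\{1,\dots,q\}}=\chi^2_{1-\widetilde\alpha,q}$, gives the preliminary likelihood ratio test.

**Theorem 4.** *Suppose that Condition R holds. Let $\mathcal K\subset\mathbb R^{p+q}$ be compact and let $\eta>0$. There is a constant $C$, not depending on $k\ge1$ or $\alpha$, with the following properties.*

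*(a) For the preliminary likelihood ratio test,*
$$
\limsup_{n\to\infty}\ \sup_{\phi\in\mathcal K}\big|P_\phi(\varphi\in K_{n,k})-(1-\alpha)\big|\le Ck^{-1/2}.
$$

*(b) For any given family of submodels containing the full model, and any given constants $c_M$,*
$$
\limsup_{n\to\infty}\ \sup_{\phi\in\mathcal K}\left[\frac1k\sum_{j=0}^{k-1}\big\{P_\phi(\varphi\in K_{n,j})-(1-\alpha)\big\}^2\right]^{1/2}\le Ck^{-1/2+\eta}.
$$

These suprema include both local and non-local values of $\gamma$. The proof of (a) also applies to any test whose decision agrees with that of the likelihood ratio test with probability tending to one, along every convergent parameter sequence. The Wald test with information evaluated at the full-model fit is an example.

## 5. Conclusion

The large sample coverage probability after a preliminary test depends on a parameter that cannot be estimated consistently. Nevertheless, repeated substitution of its constrained estimate drives the coverage to the nominal value, uniformly in that parameter. The procedure needs no least favourable parameter value and no description of the selection event.

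In the large sample problem, exact critical values can also be obtained directly by conditioning on $W$. This is the classical construction of a similar test, used for example by Moreira (2003). Our contribution is to show that bootstrap iteration attains the same coverage in the limit. We do not claim that the resulting sets are intervals, or that they are shorter than the full-model interval. Intervals designed to be shorter when a restriction holds are constructed by Kabaila & Ranathunga (2020).

The results let $n\to\infty$ before $k\to\infty$, and they exclude penalties that grow with $n$, such as that of BIC. The constant in (6) is too large to certify the double or triple bootstrap. For bounded rules that are not guarded, we have proved convergence only on average over the steps, and convergence of the whole sequence remains open.

## Appendix

Let $\kappa_\tau$ denote the $N(0,\tau I_q)$ density. For densities $g$ and $m$ on $[0,1]$, let $D(g\|m)=\int g\log(g/m)$. We use four standard facts.

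- $D$ is convex in each argument.
- The probabilities of any set under $g$ and $m$ differ by at most $\{D(g\|m)/2\}^{1/2}$ (Pinsker's inequality).
- For convex $\psi$, applying the same Markov kernel to both distributions cannot increase $\int m\,\psi(g/m)$ (the data processing inequality). This includes $D$.
- If $g$ is a random density with mean $m$, and $\nu$ is a fixed density, then, with all terms in $[0,\infty]$,
$$
E\,D(g\|\nu)=E\,D(g\|m)+D(m\|\nu). \tag{9}
$$

Write $g_k(\cdot,w)$ and $G_k(\cdot,w)$ for the density and cdf of $R_k$ given $W=w$. Put
$$
d_k(w)=D\big(g_k(\cdot,w)\|1\big),\qquad f_k(u,\omega)=\int\kappa_1(w-\omega)\,g_k(u,w)\,dw ,
$$
so that $f_k(\cdot,\omega)$ is the density of $F_k(\cdot,\omega)$.

**Lemma 1.** *Under Condition S, each $g_k$ exists and does not depend on $\omega$. For almost every $w$,*
$$
d_{k+1}(w)=D\big(g_k(\cdot,w)\,\|\,f_k(\cdot,w)\big). \tag{10}
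$$

*Proof.* Suppose that $g_k$ exists and is free of $\omega$. Since $\kappa_1>0$, the set $\{u:f_k(u,\omega)=0\}$ does not depend on $\omega$. By Fubini's theorem, $g_k(\cdot,w)$ gives this set probability zero for almost every $w$. Fix such a $w$.

The continuous cdf $F_k(\cdot,w)$ carries the density $f_k(\cdot,w)$ to the uniform density. Its quantile function $F_k^{-1}(\cdot,w)$ inverts it almost surely under $f_k(\cdot,w)$, and hence under $g_k(\cdot,w)$. It therefore carries $g_k(\cdot,w)$ to the density
$$
g_{k+1}(u,w)=(g_k/f_k)\big(F_k^{-1}(u,w),w\big).
$$
A change of variable gives (10). ∎

For fixed $u\in(0,1)$, define
$$
e_k(w)=G_k(u,w)-u,\qquad Q_k=\int(\kappa_{1/2}*e_k)(y)^2\,dy .
$$
Then $F_k(u,\omega)-u=(\kappa_1*e_k)(\omega)$.

**Lemma 2.** *Under Condition S, $\int d_{k+1}+2Q_k\le\int d_k$.*

*Proof.* Write $g_w=g_k(\cdot,w)$ and $m_y=\int\kappa_{1/2}(w-y)\,g_w\,dw$. Then $f_k(\cdot,w)=\int\kappa_{1/2}(w-y)\,m_y\,dy$. By (10) and convexity,
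$$
\int d_{k+1}(w)\,dw\le\iint\kappa_{1/2}(w-y)\,D(g_w\|m_y)\,dw\,dy .
$$
For each $y$, (9) gives
$$
\int\kappa_{1/2}(w-y)\,d_k(w)\,dw=\int\kappa_{1/2}(w-y)\,D(g_w\|m_y)\,dw+D(m_y\|1).
$$
Integrating over $y$ yields $\int d_k\ge\int d_{k+1}+\int D(m_y\|1)\,dy$. Finally, $D(m_y\|1)\ge2(\kappa_{1/2}*e_k)(y)^2$ by Pinsker's inequality. ∎

**Lemma 3.** *If Condition S holds and $\mathcal E<\infty$, then $Q_{k+1}\le Q_k$.*

*Proof.* Each $e_k$ is square integrable, because $e_k^2\le d_k/2$ and $\int d_k\le\mathcal E$. Hence $Q_k=\int e_k\,(\kappa_1*e_k)$.

Let $u_w=\max\{v\in[0,1]:F_k(v,w)\le u\}$. Then $F_k(u_w,w)=u$ and $G_{k+1}(u,w)=G_k(u_w,w)$. Define
$$
\Delta(w,w')=G_k(u_w,w')-G_k(u,w').
$$
It follows that
$$
e_{k+1}(w)-e_k(w)=\Delta(w,w),\qquad
\int\kappa_1(w-w')\,\Delta(w,w')\,dw'=-(\kappa_1*e_k)(w).
$$
Expanding $Q_{k+1}$ and symmetrizing the cross term gives
$$
\begin{aligned}
Q_{k+1}-Q_k=\iint\kappa_1(w-w')\big\{&\Delta(w,w)\Delta(w',w')-\Delta(w,w)\Delta(w,w')\\
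&-\Delta(w',w')\Delta(w',w)\big\}\,dw\,dw' .
\end{aligned}\tag{11}
$$
Wherever $\Delta(w,\cdot)$ is non-zero, it has the sign of $u_w-u$. The second and third products in (11) are therefore non-negative. All three products are integrable, by the two preceding identities and the Cauchy–Schwarz inequality.

If $u_w$ and $u_{w'}$ lie on opposite sides of $u$, the first product is non-positive. Otherwise we may assume, by symmetry, that $u_{w'}$ lies between $u$ and $u_w$. Monotonicity of $G_k(\cdot,w')$ then gives $|\Delta(w',w')|\le|\Delta(w,w')|$, so the first product is at most the second. In both cases the integrand in (11) is non-positive. ∎

### *Proof of Theorem 1*

By Lemmas 2 and 3,
$$
(k+1)Q_k\le\sum_{j=0}^kQ_j\le\mathcal E/2 .
$$
Since $\kappa_1=\kappa_{1/2}*\kappa_{1/2}$ and $\int\kappa_{1/2}^2=(2\pi)^{-q/2}$, the Cauchy–Schwarz inequality gives
$$
\{F_k(u,\omega)-u\}^2\le(2\pi)^{-q/2}Q_k .
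$$
As $u$ and $\omega$ are arbitrary, (5) follows.

Now consider a guarded rule, and let $\nu$ be the $N(0,1)$ density. Given $W=w$, write the density of $V_{\widehat M}$ as $\nu_0+\nu_1$, where the two terms come from the events $\|H\|>c$ and $\|H\|\le c$. On the first event $V_{\widehat M}=V$, so $\nu_0\le\nu$. By (4), each model contributes at most $(2\pi)^{-1/2}/s$ to the density, so $\nu_1(x)/\nu(x)\le(N/s)e^{x^2/2}$. By the data processing inequality,
$$
\begin{aligned}
d_0(w)&\le\int(\nu_0+\nu_1)\log\frac{\nu_0+\nu_1}{\nu}
\le\int(\nu+\nu_1)\log\Big(1+\frac{\nu_1}{\nu}\Big)\\
&\le E\Big[\big\{1+\log(1+N/s)+V_{\widehat M}^2/2\big\}\,\mathbf 1(\|H\|\le c)\,\Big|\,W=w\Big].
\end{aligned}
$$
The last step uses $\nu\log(1+\nu_1/\nu)\le\nu_1$.

Integrate over $w$, substituting $h=\Sigma^{1/2}w+bV$ for fixed $V$, so that $dw=dh/s$. For fixed $h$ with $\|h\|\le c$, the selected model $M$ is fixed, and
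$$
E(V-b^T\Pi_Mh)^2/s_M^2\le(1+c^2)/s^2 .
$$
Multiplying by the volume of the ball of radius $c$ gives (6). ∎

### *Proof of Theorem 2*

For a bounded rule, the conditional density of $V_{\widehat M}$ is at most $(2\pi)^{-1/2}N/s$, and $|V_{\widehat M}|\le(|V|+c)/s$. Hence
$$
d_0(w)\le\log(N/s)+\tfrac12E(V_{\widehat M}^2\mid W=w)\le\log(N/s)+(1+c)^2/(2s^2).
$$

It remains to prove (7). The hypotheses and the recursion are preserved by translation of $W$, so we may take $\omega=0$. Fix an integer $r\ge2$ with $q/r\le2\eta$. Below, $C$ and $\delta_0\in(0,1/2]$ denote constants that depend only on $q$ and $r$, and $0<\delta\le\delta_0$.

*Step 1: a weighted version of Lemma 2.* Put $\tau=1/(2+\delta)$. Introduce auxiliary random vectors
$$
Y\sim N\big(0,(\tau/\delta)I_q\big),\qquad \widetilde W\mid Y\sim N(Y,\tau I_q),\qquad X=(1+\delta)Y .
$$
Normal conditioning gives $X\mid\widetilde W\sim N(\widetilde W,(1-\tau)I_q)$. For fixed $j$, write
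$$
g_w=g_j(\cdot,w),\qquad m_y=\int\kappa_\tau(w-y)\,g_w\,dw,\qquad A_j=E\,D(m_Y\|1).
$$
Then $f_j(\cdot,\widetilde W)=E(m_X\mid\widetilde W)$ and $m_Y=E(g_{\widetilde W}\mid Y)$. By (10), convexity and (9) applied conditionally on $Y$,
$$
E\,d_{j+1}(\widetilde W)\le E\,D(g_{\widetilde W}\|m_X)=E\,D(g_{\widetilde W}\|m_Y)+E\,D(m_Y\|m_X).
$$
Also by (9), $E\,d_j(\widetilde W)=E\,D(g_{\widetilde W}\|m_Y)+A_j$. Therefore $A_j\le E\,d_j(\widetilde W)$ and
$$
E\,d_{j+1}(\widetilde W)+A_j\le E\,d_j(\widetilde W)+E\,D(m_Y\|m_X). \tag{12}
$$
In Steps 2 and 3 we prove that
$$
E\,D(m_Y\|m_X)\le A_j/2+C\delta^{r/2}. \tag{13}
$$

*Step 2: extrapolation.* Let $\beta=1/(204r)$, and let $l_0,\dots,l_{r-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,r-1$. Put $\beta_i=l_i(-1/T)-l_i(0)$, where $T=T(r)$ is so large that $\sum_i|\beta_i|\le\beta$. Note that $\sum_i\beta_i=0$.

Fix $y$, and put
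$$
x=(1+\delta)y,\qquad y_i=(1-iT\delta)y,\qquad \sigma=\delta\|y\|/\tau^{1/2}.
$$
Differentiating the normal kernel shows that the $r$th derivative of $t\mapsto m_{(1-t)y}$ has $L^1[0,1]$ norm at most $C(\|y\|/\tau^{1/2})^r$. Lagrange extrapolation is exact for polynomials of degree less than $r$. Taylor's theorem therefore gives
$$
m_x-m_y=\sum_{i=0}^{r-1}\beta_i(m_{y_i}-1)+\xi,\qquad \int_0^1|\xi|\le C\sigma^r. \tag{14}
$$

*Step 3: proof of (13).* The densities $m_x$ and $m_y$ vanish on the same set. Off this set, let $\rho=m_y/m_x$. We have $D(m_y\|m_x)\le\int m_x(\rho-1)^2$, and we split this integral into two parts.

The part over $\{|\rho-1|>\beta\}$ is at most $\beta^{2-r}\int m_x|\rho-1|^r$. The densities $m_y$ and $m_x$ arise from $N(y,\tau I_q)$ and $N(x,\tau I_q)$ through the same Markov kernel. Hence, with $Z\sim N(0,1)$, this part is at most
$$
\beta^{2-r}E\big|e^{\sigma Z-\sigma^2/2}-1\big|^r\le C\sigma^re^{C\sigma^2}. \tag{15}
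$$

For the other part, let $\chi(t)=\min(t^2,|t|)$. This function satisfies
$$
\chi(t+t')\le4\chi(t)+4|t'|,\qquad \chi(\beta t)\le\beta\chi(t).
$$
The elementary inequality $t\log t-t+1\ge3(t-1)^2/(2t+4)$, for $t\ge0$, shows that
$$
\int_0^1\chi(m-1)\le3D(m\|1)\quad\text{for every density } m. \tag{16}
$$
Consider a point at which $|\rho-1|\le\beta$.

- If $m_y\ge1/2$, then $m_x\ge1/4$. So $m_x(\rho-1)^2$ is at most both $4(m_x-m_y)^2$ and $|m_x-m_y|$, and hence at most $4\chi(m_x-m_y)$.
- If $m_y<1/2$, then $m_x<1$. So $m_x(\rho-1)^2\le\beta^2\le\beta\chi(m_y-1)$.

Since $y_0=y$, (14) gives, in both cases,
$$
m_x(\rho-1)^2\le17\beta\sum_{i=0}^{r-1}\chi(m_{y_i}-1)+16|\xi| .
$$
Together with (14)–(16), this yields
$$
D(m_y\|m_x)\le51\beta\sum_{i=0}^{r-1}D(m_{y_i}\|1)+C\sigma^re^{C\sigma^2}. \tag{17}
$$

Now put $y=Y$ and take expectations. If $\delta_0$ is small enough, the density of $(1-iT\delta)Y$ is at most $(1-iT\delta)^{-q}\le2$ times the density of $Y$. The first term of (17) then has expectation at most $102r\beta A_j=A_j/2$. Also $\sigma^2/\delta\sim\chi^2_q$, so for small $\delta_0$ the second term has expectation at most $C\delta^{r/2}$. This proves (13).

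*Step 4: summation.* We have $E\,d_0(\widetilde W)\le B$. By (12), (13) and induction, all the quantities in (12) are finite, and
$$
\sum_{j=0}^{k-1}A_j\le2B+Ck\delta^{r/2}.
$$
Since $\tau\le1-\tau\le\tau/\delta$, we have $\kappa_{1-\tau}\le\delta^{-q/2}\kappa_{\tau/\delta}$. Pinsker's inequality and convexity give
$$
2\varepsilon_j(0)^2\le D\big(f_j(\cdot,0)\|1\big)\le\int\kappa_{1-\tau}(y)\,D(m_y\|1)\,dy\le\delta^{-q/2}A_j .
$$
The choice $\delta=\delta_0k^{-2/r}$ now gives $\sum_{j<k}\varepsilon_j(0)^2\le C(1+B)k^{q/r}$, which implies (7). ∎

### *Proof of Theorem 3*

(a) Suppose that $\varepsilon_{k+1}\equiv0$. For each $u$, the function $e_{k+1}$ is square integrable and $\kappa_1*e_{k+1}=0$. Taking Fourier transforms gives $e_{k+1}=0$ almost everywhere. Applying this to all rational $u$ shows that $d_{k+1}=0$ almost everywhere.

By (10), $g_k=f_k$ almost everywhere, so that $e_k=\kappa_1*e_k$. The Fourier transform of $\kappa_1$ equals 1 only at the origin, so $e_k=0$ and $\varepsilon_k\equiv0$. It is therefore enough to show that $\varepsilon_0\not\equiv0$.

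At $\lambda=0$, write $V=b^TH+sV'$, where $V'\sim N(0,1)$ is independent of $H$. Then $V_{\widehat M}$ equals $V'$ if $\|H\|\le c$ and equals $V$ otherwise. By spherical symmetry,
$$
E\,V_{\widehat M}^2=1+\|b\|^2E\big[(\|H\|^2/q-1)\,\mathbf 1(\|H\|>c)\big]>1 .
$$
Hence $R_0$ is not uniformly distributed.

(b) Let $z=\Phi^{-1}(1-\alpha/4)$ and $v_0=c+(z+c)/s$. We always have
$$
|V|-c\le|V_{\widehat M}|\le(|V|+c)/s .
$$
Also, for fixed $W$, $R_k$ is a non-decreasing function of $|V_{\widehat M}|$.

Suppose that $R_k(v,h)\le1-\alpha$ and $|v|>v_0$, and put $w=\Sigma^{-1/2}(h-bv)$. Then $R_k\le1-\alpha$ whenever $W=w$ and $|V|\le z$. Hence $w$ belongs to
$$
\mathcal B=\{w:G_k(1-\alpha,w)\ge1-\alpha/2\}.
$$
By Pinsker's inequality, $d_k\ge\alpha^2/2$ almost everywhere on $\mathcal B$. By Lemma 2, $\mathcal B$ has Lebesgue measure at most $2\mathcal E/\alpha^2$. Therefore
$$
E_\lambda(L_k)\le2v_0+s\int_{\mathcal B}\int_{\mathbb R}\kappa_1(\Sigma^{1/2}w+bv-\lambda)\,dv\,dw
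\le2v_0+\frac{2\mathcal E}{\alpha^2\|b\|}. \qquad ∎
$$

### *Proof of Theorem 4*

Condition R implies that $J$ is continuous. Hence $s$, computed from $J(\phi)$, is bounded away from zero on $\mathcal K$.

Fix $k$ and $\alpha$, and choose $\phi_n=(\theta_n,\gamma_n)\in\mathcal K$ along a subsequence that attains the upper limit in question. Passing to a further subsequence, assume that $\phi_n\to\phi$ and that each coordinate of $n^{1/2}(\gamma_n-\widetilde\gamma)$ converges in $[-\infty,\infty]$. Let $\mathcal L$ be the set of coordinates with finite limits. Let $\zeta$ contain these limits in the positions $\mathcal L$, and zeros elsewhere. For $t=(t_\theta,t_\gamma)$, put
$$
\lambda(t)=(J^{\gamma\gamma})^{-1/2}(\zeta+t_\gamma),
$$
where superscripts denote blocks of $J(\phi)^{-1}$.

Let $t_n\to t$ be arbitrary, and generate the data under $\phi_n+n^{-1/2}t_n$. Evaluate $R_{n,j}$ and $\check\phi$ at the true value of $\varphi$, and put $\check t_n=n^{1/2}(\check\phi-\phi_n)$. We claim that, for every $j$ and every such sequence,
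$$
(R_{n,j},\check t_n)\Rightarrow(R_j,\check t),\qquad\text{where }\lambda(\check t)=H-bV. \tag{18}
$$
Here $(V,H)$ has the distribution (2) with $\lambda=\lambda(t)$. The variables $R_j$ are given by (3) for the rule that minimizes $\|\Pi_MH\|^2-c_M$ over the candidate models with $M\subseteq\mathcal L$. The projection $\Pi_M$ is onto the span of the columns of $(J^{\gamma\gamma})^{1/2}$ indexed by $M$.

First take $j=0$. Pointwise convergence in probability of concave random functions to a finite non-random limit is uniform on compact sets (the convexity lemma of Pollard, 1991). After subtracting the linear term, this applies to (8) at the true parameter. By concavity and positive definiteness of $J(\phi)$, the supremum of the local log-likelihood outside a ball tends to $-\infty$ in probability, as first $n$ and then the radius tend to infinity. There are two consequences.

- A model with $M\not\subseteq\mathcal L$ lies at diverging local distance from the true parameter, and is selected with probability tending to zero.
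- For the other models, and for the constraint on $\varphi$, the local maximizers are tight. They converge jointly, together with the maxima, to those of the quadratic limit in (8).

Let $Z=(Z_\theta,Z_\gamma)\sim N(0,J(\phi)^{-1})$ be the unconstrained maximizer of that limit, and put
$$
V=a^TZ_\theta/(a^TJ^{\theta\theta}a)^{1/2},\qquad H=\lambda(t)+(J^{\gamma\gamma})^{-1/2}Z_\gamma .
$$
Maximizing the quadratic under the relevant linear constraints gives the deviance $\|\Pi_MH\|^2$, the standardized error $V_M$, and $\check t=t+Z-E(Z\mid V)$. In particular, $\lambda(\check t)=H-bV$. The scaled standard errors converge by Condition R. Ties in the limiting criterion have probability zero, because the projections $\Pi_M$ are distinct. This proves (18) for $j=0$.

Suppose that (18) holds for $j$. By Lemma 1, $R_j$ has a continuous cdf. Hence, whenever $u_n\to u$ and $t_n\to t$,
$$
F_{n,j}(u_n,\phi_n+n^{-1/2}t_n)\to F_j\big(u,\Sigma^{-1/2}\lambda(t)\big). \tag{19}
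$$
The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) allows us to substitute the weakly convergent pair $(R_{n,j},\check t_n)$ for $(u_n,t_n)$. The left side of (19) becomes $R_{n,j+1}$, and the right side becomes $F_j(R_j,W)=R_{j+1}$. The convergence is joint with that of $\check t_n$, so (18) holds for $j+1$.

Taking $t_n=0$ and $u_n=1-\alpha$ in (19) gives
$$
P_{\phi_n}(\varphi\in K_{n,j})\to F_j\big(1-\alpha,\Sigma^{-1/2}\lambda(0)\big)\quad\text{for every } j .
$$
The limiting rule is bounded for any $c>0$ with $c^2\ge\max_Mc_M$, because the full model is a candidate. In case (a) it is guarded, being either the preliminary test or the rule that always selects the full model. Since $s$ is bounded away from zero on $\mathcal K$, Theorems 1 and 2 give (a) and (b), respectively. ∎
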